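# Online Neural Regression and Contextual Bandits over the Spectral Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for wide networks, including those of Deb et al. (2023), compare the learner with weights in a layerwise *Frobenius* ball around initialization. The linearization behind these bounds holds on the much larger layerwise *spectral* ball. We determine, up to logarithmic factors, what it costs to compete with that ball. First, we define a spectral effective dimension that characterizes the optimal square-loss regret on every context sequence. A polynomial-time forecaster attains it without knowing the sequence. Second, we compute the minimax exponents for online regression and contextual bandits on the sphere in $\mathbb R^d$. Suppose the network has at least two hidden layers and the Hermite tail of its activation has order $M^{-s}$. Then the two balls have the same exponents if and only if $d\le 2s+1$, which for ELU means $d\le6$. As $d$ grows, the regression exponent of the spectral ball tends to $1$, while that of the Frobenius ball stays below $1/2$.

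## 1 Introduction

In a contextual bandit, a learner repeatedly chooses one of $K$ contexts and observes only the loss of its choice. Foster and Rakhlin (2020), building on Abe and Long (1999), reduced this problem to online regression. Deb et al. (2023) apply the reduction to wide networks.

Two sets of weights appear in their analysis. The Hessian bound they import from Banerjee et al. (2023) holds whenever each layer is within distance $\rho$ of initialization in spectral norm. Their comparator, however, must be within distance $\rho$ in Frobenius norm. At width $m$, the first set reaches Frobenius distance $\rho\sqrt m$. This suggests a question:

> *What is the optimal regret against the spectral ball, and when is it larger than the optimal regret against the Frobenius ball?*

Spectral optimizers such as Shampoo also measure weights in this norm. To our knowledge, the question has not been studied.

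### 1.1 Research Gaps for the Spectral Ball

1. **Frobenius analyses.** Zhou et al. (2020) and Chen et al. (2021) pay for the Euclidean distance of the comparator from initialization. Substituting $\rho\sqrt m$ makes their bounds vacuous when $m\ge T$.

2. **Online learning over operator-norm balls.** One-sided Shampoo (Xie et al., 2025; An et al., 2025) and the methods of Jiang et al. (2026) have regret of order $\rho\operatorname{tr}\big[(\sum_t\nabla_t\nabla_t^\top)^{1/2}\big]$, where $\nabla_t$ is the loss gradient. For our problem this is polynomially suboptimal in every dimension (Remark 3.2). Foster et al. (2017) show that Rademacher-complexity regret is achievable up to logarithms, without an efficient algorithm for this norm. Neither kind of bound falls below $\sqrt T$ on noisy labels.

3. **The logarithmic bound of Deb et al.** They state $O(\log T)$ regret against a Frobenius ball whose radius grows as $\sqrt T$. That statement cannot hold as written. They also show that this ball interpolates arbitrary labels, while every predictor has expected loss $\Omega(T)$ on fair coin flips. Their strong convexity lemma controls one fixed direction, and $O(\log m)$ rank-one terms cannot add curvature in all directions. We use none of their theorems.

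| Comparator | Dimension | Regression | Bandits (fixed $K$) |
|---|---|---|---|
| Frobenius ball | $d\ge2$ | $\frac{d-1}{2d+1}$ | $\frac{3d}{4d+2}$ |
| Spectral ball (this work) | $2\le d\le6$ | $\frac{d-1}{2d+1}$ | $\frac{3d}{4d+2}$ |
| Spectral ball (this work) | $6\le d\le9$ | $\frac{d-1}{d+7}$ | $\frac{d+3}{d+7}$ |
| Spectral ball (this work) | $d\ge9$ | $\frac{d-5}{d-1}$ | $\frac{d+3}{d+7}$ |

*Table 1: Minimax exponents of $T$ for ELU networks with at least two hidden layers. The first row is the usual Sobolev rate.*

### 1.2 Our Contributions

1. **Optimal regret on every sequence (Theorem 3.1).** For any smooth activation and any depth, our forecaster is within logarithmic factors of the best learner that knows the contexts in advance. This includes rates faster than $\sqrt T$.
2. **A critical dimension (Theorem 3.2).** On the sphere, the spectral ball has the regret of a class with smoothness $s-1+\min\{s,(d-1)/2\}$. For the Frobenius ball the smoothness is $s-1+(d-1)/2$.
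3. **Bandits (Theorem 4.1).** We obtain the optimal exponent of $T$ against adaptively chosen contexts, in every dimension.

## 2 Neural Online Regression: Setting and Formulation

**Problem Formulation.** In round $t\in[T]$, the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $\hat y_t$, and observes $y_t\in[-1,1]$. Contexts and labels may be chosen adaptively.

**Neural Architecture.** The network has $L$ hidden layers of width $m\ge d$:
$$\alpha^{(0)}=x,\qquad z^{(l)}=W^{(l)}\alpha^{(l-1)},\qquad \alpha^{(l)}=m^{-1/2}\phi(z^{(l)}),\qquad f(\theta;x)=v^\top\alpha^{(L)}.$$
We use the centered output $F(\theta;x)=f(\theta;x)-f(\theta_0;x)$.

**Assumption 1.** Both $\phi$ and $\phi'$ are Lipschitz, and $\mathbb E\,\phi(g)^2=1$ for $g\sim\mathcal N(0,1)$.

**Assumption 2.** The entries of $\theta_0$ are independent. Those of $W_0^{(l)}$ are $\mathcal N(0,1)$, and those of $v_0$ are uniform signs.

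**Remark 2.1.** This is the usual neural tangent kernel (NTK) scaling. Deb et al. also divide the first layer by $\sqrt m$ and take $\|v_0\|=1$. Their hidden layers then move the output by only $O(\rho/\sqrt m)$, so at fixed radius both balls reduce to the last layer.

**Regret.** The spectral ball is
$$B^{\rm Spec}_\rho=\big\{\theta:\ \|W^{(l)}-W_0^{(l)}\|_{\rm op}\le\rho\ \text{ for all } l,\ \ \|v-v_0\|\le\rho\big\}.$$
The ball $B^{\rm Frob}_\rho$ is defined in the same way with $\|\cdot\|_F$. The regret against a ball $B$ is
$$\mathrm R(T)=\sum_{t}(y_t-\hat y_t)^2-\inf_{\theta\in B}\sum_t\big(y_t-F(\theta;x_t)\big)^2.$$

**Tangent matrix.** Let $b^{(l)}=\partial f/\partial z^{(l)}$. Unless stated otherwise, $b^{(l)}$ and $\alpha^{(l)}$ are evaluated at $\theta_0$. Place the layer gradients in a block-diagonal matrix,
$$G(x)=\rho\cdot\operatorname{diag}\big(b^{(1)}\alpha^{(0)\top},\ \dots,\ b^{(L)}\alpha^{(L-1)\top},\ \alpha^{(L)}\big),$$
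padded with zeros to size $D\times D$, where $D=(L+1)m$. The linearizations of the networks in $B_\rho^{\rm Spec}$ are exactly the functions $\langle G(\cdot),A\rangle$ with $\|A\|_{\rm op}\le1$. The same holds for $B_\rho^{\rm Frob}$ if each block is first flattened into a column, with $D=Lm^2+m$.

**Notation.** We write $\langle A,A'\rangle=\operatorname{tr}A^\top A'$, and $\|\cdot\|_*$ is the nuclear norm. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend on $L$ and $\phi$. In statements about the sphere they may also depend on $d$ and $\rho$.

## 3 Neural Online Regression: Regret Bounds

### 3.1 Regret bounds for every context sequence

Write $G_t=G(x_t)$. For $P,Q\succ0$, define two self-adjoint operators on $D\times D$ matrices:
$$H_{P,Q}A=PA+AQ,\qquad \Sigma_tA=\sum_{\tau\le t}\langle G_\tau,A\rangle G_\tau .$$
If $\|A\|_{\rm op}\le1$, then $\langle A,H_{P,Q}A\rangle\le\operatorname{tr}P+\operatorname{tr}Q$. Each pair $(P,Q)$ therefore encloses the spectral ball in an ellipsoid, whose kernel matrix is $\mathbf K_{P,Q}=[\langle G_t,H_{P,Q}^{-1}G_\tau\rangle]_{t,\tau\le T}$.

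**Definition 3.1 (Spectral effective dimension).**
$$\Gamma(G_{1:T})=\min_{P,Q\succeq I/D}\Big\{\operatorname{tr}P+\operatorname{tr}Q+\operatorname{tr}\big[\mathbf K_{P,Q}(I+\mathbf K_{P,Q})^{-1}\big]\Big\}.$$

The best pair depends on future contexts. Algorithm 1 grows a pair online and uses it as the regularizer in the forecaster of Vovk (2001) and Azoury and Warmuth (2001). It needs polynomially many linear solves and matrix square roots.

> **Algorithm 1: SpecVAW**
>
> Initialize $P=Q=I/D$. For $t=1,\dots,T$:
> 1. Receive $G_t$.
> 2. Repeat $D$ times: compute $Z=(H_{P,Q}+\Sigma_t)^{-1}G_t$, then set
> $$P\leftarrow P+\tfrac1D P^{1/2}ZZ^\top P^{1/2},\qquad Q\leftarrow Q+\tfrac1D Q^{1/2}Z^\top ZQ^{1/2}.$$
> 3. Let $V_t=H_{P,Q}+\Sigma_t$. Predict $\langle G_t,V_t^{-1}\sum_{\tau<t}y_\tau G_\tau\rangle$, clipped to $[-1,1]$.

**Theorem 3.1 (Regret on every sequence).** *Suppose Assumptions 1 and 2 hold, $m\ge C$, and $m/\log m\ge CdT^2(1+\rho)^6$. With probability at least $1-1/m$ over $\theta_0$, the following hold against $B^{\rm Spec}_\rho$ for all context sequences.*

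*(a) For all labels, Algorithm 1 has $\mathrm R(T)\le C(\log m)^2\,\Gamma(G_{1:T})$.*

*(b) If the labels are independent uniform signs, every learner, even one that knows the contexts in advance, has $\mathbb E\,\mathrm R(T)\ge c\,\Gamma(G_{1:T})/\sqrt{\log m}-C$.*

*Proof sketch.* The full proof is in Appendix B.1.

1. **One cost controls the regret.** The numbers $\langle G_t,Z\rangle$ bound both the prediction cost and the growth of $\operatorname{tr}P+\operatorname{tr}Q$.
2. **The updates telescope.** Over the whole run, $D^{-1}\sum ZZ^\top$ and $D^{-1}\sum Z^\top Z$ have operator norm $O(\log^2 (DT))$.
3. **Comparison.** It follows that the total cost is within logarithmic factors of the cost of any fixed pair $(P,Q)$.
4. **Lower bound.** The optimality conditions for $\Gamma$ produce a comparator of small operator norm that correlates with random labels. ∎

### 3.2 Regret bounds on the sphere

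From now on the contexts lie on the unit sphere $\mathbb S^n\subset\mathbb R^d$, where $n=d-1\ge1$. Let $\hat\phi_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis.

**Assumption 3.** $L\ge2$, and $\sum_{k\ge M}\hat\phi_k^2\asymp M^{-s}$ for $M\ge1$.

Assumption 1 forces $s>2$, because $\sum_k k(k-1)\hat\phi_k^2=\mathbb E\,\phi''(g)^2<\infty$. The normalized ELU has $s=5/2$ (Lemma A.5). Define
$$\sigma_{\rm Spec}=s-1+\min\{s,\ n/2\},\qquad \sigma_{\rm Frob}=s-1+n/2 .$$

**Theorem 3.2 (Minimax regret).** *Suppose Assumptions 1–3 hold, and fix $d\ge2$ and $\rho>0$. Let $T\ge2$ and $m\ge CT^C$. Let $B$ be either ball and $\sigma$ its exponent. With probability at least $1-2/m$ over $\theta_0$, the minimax expected regret against $B$ lies between $cT^{e}$ and $C(\log m)^4T^{e}$, where*
$$e=\max\Big\{\frac{n}{n+2\sigma},\ 1-\frac\sigma n\Big\}.$$
*Algorithm 1 attains the upper bound. The two balls have the same exponent if and only if $d\le2s+1$.*

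*Proof sketch.* The full proof is in Appendix B.2.

1. **The gradient has two factors.** In each block $b\alpha^\top$, the factor $b$ has smoothness $s-1$ and the factor $\alpha$ has smoothness $s$.
2. **There are two ways to interpolate.** Take $N$ separated points. A perturbation of bounded Frobenius norm fits arbitrary values of size $N^{-(s-1)/n-1/2}$. A perturbation of bounded operator norm can separate the points in both factors, and fits values of size $N^{-(2s-1)/n}$. The second method is better exactly when $n>2s$.
3. **These are the worst cases.** Split both factors into dyadic frequency bands. For each pair of bands, the lower frequency bounds the rank and the higher frequency bounds the polynomial degree. Summing over pairs gives the matching upper bound. ∎

**Remark 3.1 (Depth).** If $L=1$, then $B_\rho^{\rm Spec}\subset B^{\rm Frob}_{\rho\sqrt d}$. A separation therefore needs two hidden layers. Further layers do not change the exponents.

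**Remark 3.2 (One-sided bounds).** Take the $N=T$ points of Lemma D.1 and residuals of order one. By (7), the one-sided Shampoo bound for layer $L$ is $\gtrsim T^{1-s/n}$, whichever side is used. It is also $\gtrsim\sqrt T$. The exponent in Theorem 3.2 is strictly below $\max\{1/2,\,1-s/n\}$ for every $n$.

## 4 Neural Contextual Bandits: Formulation and Regret Bounds

In round $t$, an adaptive adversary presents $x_{t,1},\dots,x_{t,K}\in\mathbb S^n$, where $K\ge2$. The learner picks $a_t$ and observes the loss $y_{t,a_t}\in[-1,1]$.

**Assumption 4 (Realizability).** There is $\theta^*\in B$, fixed before play, such that given the past, the contexts and $a_t$, the loss has mean $h(x_{t,a_t})$, where $h=F(\theta^*;\cdot)$.

The regret is $\mathrm{Reg}_{\rm CB}(T)=\mathbb E\sum_t\big(h(x_{t,a_t})-\min_ah(x_{t,a})\big)$.

Inserting Theorem 3.2 directly into the reduction is suboptimal when $n>2\sigma$. We therefore use a filtered matrix $G^{[i]}(x)$, defined in Appendix B.2, which drops the terms where *both* factors have frequency above $2^i$. It depends on $\theta_0$ but not on the data. We take $i=\lfloor\log_2T/(n+2\sigma)\rfloor$ for the spectral ball and $i=\lfloor\log_2T\rfloor$ for the Frobenius ball.

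> **Algorithm 2: SpecSquareCB**, with parameter $\gamma>0$
>
> For $t=1,\dots,T$:
> 1. Let $\hat y_{t,a}$ be the prediction Algorithm 1 would make if its next input were $G^{[i]}(x_{t,a})$. Let $\hat a$ minimize $\hat y_{t,a}$.
> 2. Set $p_{t,a}=1/\big(K+\gamma(\hat y_{t,a}-\hat y_{t,\hat a})\big)$ for $a\ne\hat a$, and give $\hat a$ the remaining mass.
> 3. Draw $a_t\sim p_t$, and advance Algorithm 1 with $\big(G^{[i]}(x_{t,a_t}),y_{t,a_t}\big)$.

**Theorem 4.1 (Minimax bandit regret).** *Suppose the conditions and the event of Theorem 3.2 hold. Under Assumption 4, Algorithm 2 with suitable $\gamma$ satisfies*
$$\mathrm{Reg}_{\rm CB}(T)\le C(\log m)^2\sqrt K\;T^{\frac{n+\sigma}{n+2\sigma}}.$$
*Every algorithm has regret at least $c\,T^{\frac{n+\sigma}{n+2\sigma}}$ on some instance that satisfies Assumption 4 and has its contexts fixed in advance.*

The proof is in Appendix C.

## 5 Related Work

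**Wide networks.** Linearization near initialization is studied by Liu et al. (2020) and, on the spectral ball, by Banerjee et al. (2023). Kernel convergence is due to Daniely et al. (2016) and Arora et al. (2019), among others. Appendix A proves the uniform versions we need. Reading deep kernels as generating functions follows Liang and Tran-Bach (2022).

The Frobenius exponents are familiar from work on NTK spectra and Sobolev classes (Bietti and Bach, 2021; Zadorozhnyi et al., 2021; Kassraie and Krause, 2022). We include them only for comparison. Vardi et al. (2022) show that spectral constraints alone do not in general give size-independent sample complexity. We instead fix $d$ and center the ball at a random initialization.

**Online regression and matrix classes.** Offset complexity is due to Rakhlin and Sridharan (2014). Orabona et al. (2015) analyze time-varying regularizers, and Jézéquel et al. (2019) give effective-dimension bounds for a fixed kernel. Shampoo (Gupta et al., 2018) preconditions with a Kronecker product. Our sum $PA+AQ$ is suggested by the row-and-column structure of the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991).

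The closest precedent for Theorem 3.1(b) is the work of Juditsky and Nemirovski (2018). They use duality and random matrix bounds to show that linear estimators are near-optimal offline, over sets that include spectral balls. Two-sided frequency decompositions are standard in the study of Schatten norms (Janson and Peetre, 1988).

## 6 Conclusion

Enlarging the Frobenius ball to the spectral ball costs only logarithmic factors up to dimension $2s+1$, and a power of $T$ beyond it. The spectral effective dimension describes the regret on individual sequences.

Our forecaster is improper and uses dense linear algebra. The exponents are for fixed $d$ and $\rho$ at polynomially large width, and Assumption 1 excludes ReLU. The bandit bounds leave a gap of $\sqrt K$.

## Appendix A: Background and Preliminaries

Write $\Phi_l=\operatorname{diag}\phi'(z^{(l)})$, evaluated at $\theta_0$.

**Lemma A.1 (Linearization).** *Let $m\ge\max\{C,d,\rho^2\}$. With probability at least $1-1/m$, for all $\|x\|\le1$ and $\theta\in B^{\rm Spec}_\rho$, we have $\|\alpha^{(l)}\|,\|b^{(l)}\|\le C$ and*
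$$|F(\theta;x)-\langle\nabla f(\theta_0;x),\theta-\theta_0\rangle|\le\delta_m:=C\rho^2\sqrt{d\log m/m}.$$

*Proof.* With probability at least $1-2Le^{-m/2}$, every $\|W_0^{(l)}\|_{\rm op}\le3\sqrt m$. Work on this event. Backpropagation reads
$$e^{(L)}=v_0,\qquad b^{(l)}=m^{-1/2}\Phi_le^{(l)},\qquad e^{(l-1)}=W_0^{(l)\top}b^{(l)}.$$
The norm bounds follow by induction.

We have $e^{(l)}=E_l(x)^\top v_0$, where $E_l=\partial\alpha^{(L)}/\partial\alpha^{(l)}$. This matrix is independent of $v_0$, has operator norm at most $C$, and is $C\sqrt m$-Lipschitz in $x$. So each coordinate of $e^{(l)}$ is $C$-subgaussian and $Cm$-Lipschitz in $x$. A union bound over a $1/m$-net of size $(3m)^d$ gives $\sup_{x,l}\|e^{(l)}\|_\infty\le C\sqrt{d\log m}$ with the stated probability.

Let $\Delta$ denote the change from $\theta_0$ to $\theta$. Then
$$\Delta z^{(l)}=\Delta W^{(l)}\alpha^{(l-1)}+\Delta W^{(l)}\Delta\alpha^{(l-1)}+W_0^{(l)}\Delta\alpha^{(l-1)}.$$
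By induction, $\|\Delta z^{(l)}\|\le C\rho$ and $\|\Delta\alpha^{(l)}\|\le C\rho/\sqrt m$. Expanding $\phi$ in each coordinate gives
$$\langle e^{(l)},\Delta\alpha^{(l)}\rangle=\langle b^{(l)},\Delta W^{(l)}\alpha^{(l-1)}\rangle+\langle e^{(l-1)},\Delta\alpha^{(l-1)}\rangle+O\big(\rho^2(1+\|e^{(l)}\|_\infty)/\sqrt m\big).$$
Sum over $l$, and use $F=\langle\Delta v,\alpha^{(L)}\rangle+\langle v_0,\Delta\alpha^{(L)}\rangle+O(\rho^2/\sqrt m)$. ∎

Let $\chi(u)=\sum_k\hat\phi_k^2u^k$. For standard Gaussians with correlation $u$, we have $\mathbb E\,\phi(g_1)\phi(g_2)=\chi(u)$ and $\mathbb E\,\phi'(g_1)\phi'(g_2)=\chi'(u)$. Define
$$k_\alpha^{(0)}(u)=u,\qquad k_\alpha^{(l)}=\chi\circ k_\alpha^{(l-1)},\qquad k_b^{(l)}=\prod_{i=l}^L\chi'\circ k_\alpha^{(i-1)}.$$

**Lemma A.2 (Finite-width kernels).** *For $m\ge C$, with probability at least $1-1/m$, all $l$ and $x,x'\in\mathbb S^n$ satisfy*
$$|\langle\alpha^{(l)}(x),\alpha^{(l)}(x')\rangle-k^{(l)}_\alpha(\langle x,x'\rangle)|\le m^{-c},\qquad |\langle b^{(l)}(x),b^{(l)}(x')\rangle-k^{(l)}_b(\langle x,x'\rangle)|\le m^{-c}.$$

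*Proof.* Fix $l,x,x'$, and use primes for vectors and matrices evaluated at $x'$. Each estimate below fails with probability at most $Ce^{-c\sqrt m}$.

Let $J=m^{-(L-l)/2}\Phi_LW_0^{(L)}\cdots W_0^{(l+1)}\Phi_l$. Then $\|J\|_{\rm op}\le C$ and $b^{(l)}=J^\top v_0/\sqrt m$. For an independent sign vector $w$, put
$$\zeta_l=m^{-1/2}\Phi_lw,\qquad \zeta_i=m^{-1/2}\Phi_iW_0^{(i)}\zeta_{i-1}\quad(i>l),$$
so that $\zeta_L=Jw/\sqrt m$. By the Hanson–Wright inequality, both $\langle b^{(l)},b'^{(l)}\rangle$ and $\langle\zeta_L,\zeta_L'\rangle$ are within $m^{-1/4}$ of $\operatorname{tr}(J^\top J')/m$.

Let $\Omega_i$ be the Gram matrix of $(\alpha^{(i)},\alpha'^{(i)},\zeta_i,\zeta_i')$. For $i>l$, condition on $w$ and the earlier layers. Then $\Omega_i$ is the average of $m$ independent copies of $\psi\psi^\top$, where
$$\psi=\big(\phi(g_1),\ \phi(g_2),\ \phi'(g_1)g_3,\ \phi'(g_2)g_4\big),\qquad g\sim\mathcal N(0,\Omega_{i-1}).$$
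For $i=l$, the same holds with $g_3=g_4$ an independent sign. For $i<l$, keep only the first two coordinates.

By Bernstein's inequality, $\Omega_i$ is within $Cm^{-1/4}$ of its conditional mean. That mean is $\frac12$-Hölder in $\Omega_{i-1}$ on bounded sets. To see this, couple the Gaussians through matrix square roots and use $\|\Omega^{1/2}-\tilde\Omega^{1/2}\|_{\rm op}\le\|\Omega-\tilde\Omega\|_{\rm op}^{1/2}$. Hence $\Omega_i$ stays within $m^{-c}$ of the deterministic recursion of means.

In that recursion, $(g_3,g_4)$ is centered and independent of $(g_1,g_2)$, so the matrix remains block diagonal. Its $(1,2)$ entry $u$ becomes $\chi(u)$, and its $(3,4)$ entry is multiplied by $\chi'(u)$. This proves the claim for one pair. On the event $\max_i\|W_0^{(i)}\|_{\rm op}\le3\sqrt m$, all the kernels are $Cm$-Lipschitz. A union bound over an $m^{-2}$-net completes the proof. ∎

The *tail* of a series $\sum_ja_ju^j$ with $a_j\ge0$ is the function $M\mapsto\sum_{j\ge M}a_j$.

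**Lemma A.3 (Tails through depth).** *Under Assumption 3, each $k_\alpha^{(l)}$ has tail $\lesssim M^{-s}$, and each $k_b^{(l)}$ has tail $\lesssim M^{-(s-1)}$. The reverse inequalities hold for $k_\alpha^{(L-1)}$ and $k_b^{(L)}$.*

*Proof.* Summation by parts shows that $\chi'$ has tail $\asymp M^{-(s-1)}$. Normalize each series to be a probability generating function. Products correspond to independent sums, which preserve upper tail bounds. A composition corresponds to $Y=\xi_1+\dots+\xi_N$, where $N$ follows the outer series and the $\xi_i$ follow the inner one.

Suppose both have tails $\lesssim M^{-a}$ with $a>1$, and fix an integer $r>a$. Replacing $\xi_i$ by $\min(\xi_i,M)$ does not change the event $Y\ge M$. Markov's and Rosenthal's inequalities give
$$\Pr(Y\ge M)\le\Pr(N\ge M)+CM^{-r}\,\mathbb E\big[(N^r+NM^{r-a})\mathbf 1_{N<M}\big]\lesssim M^{-a}.$$
Conversely, let $q=\Pr(\xi_1\ge1)>0$. A binomial median is at least the integer part of its mean, so $\Pr(Y\ge M)\ge\frac12\Pr(N\ge M/q)$. Apply this with outer series $\chi$ and $\chi'$. ∎

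Let $p_\ell$ be the Gegenbauer polynomials of $\mathbb S^n$, normalized by $p_\ell(1)=1$.

**Lemma A.4 (Consequences on the sphere).** *Let $k(u)=\sum_ja_ju^j$ have nonnegative summable coefficients.*

*(i) If its tail is $\lesssim M^{-a}$, then $k=\sum_\ell\mu_\ell p_\ell$ with $\mu_\ell\ge0$ and $\sum_{\ell>M}\mu_\ell\lesssim M^{-2a}$.*

*(ii) For each $N$ there are points $x_1,\dots,x_N\in\mathbb S^n$, not depending on $k$, such that a tail $\gtrsim M^{-a}$ implies $[k(\langle x_i,x_{i'}\rangle)]\succeq cN^{-2a/n}I$.*

*Proof.* (i) The kernel $\langle x,x'\rangle^j$ is positive semidefinite, so $u^j=\sum_\ell c_{j\ell}p_\ell(u)$ with $c_{j\ell}\ge0$ and $\sum_\ell c_{j\ell}=1$. Fix an integer $r>a$. The derivative
$$p_\ell^{(r)}(1)=\prod_{i=0}^{r-1}\frac{(\ell-i)(\ell+n-1+i)}{n+2i}$$
vanishes for $\ell<r$ and is $\gtrsim\ell^{2r}$ otherwise. Differentiating the expansion $r$ times at $1$ gives $\sum_{\ell>M}c_{j\ell}\lesssim\min(1,j/M^2)^r$ for $M\ge r$. Multiply by $a_j$ and sum.

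(ii) Choose points with separation $\delta\asymp N^{-1/n}$ in a cap of angular radius $\pi/4$. Then $0\le\langle x_i,x_{i'}\rangle^j\le e^{-j\|x_i-x_{i'}\|^2/2}$. At most $C(q+1)^n$ of the points lie within $(q+1)\delta$ of any one of them. So for $j\ge C'\delta^{-2}$ with $C'$ large, the off-diagonal row sums of $[\langle x_i,x_{i'}\rangle^j]$ are at most $\frac12$, and this matrix is $\succeq I/2$. The terms with smaller $j$ are positive semidefinite. ∎

**Lemma A.5.** *The normalized ELU has $s=5/2$.*

*Proof.* Up to a constant factor, $\phi''(z)=\mathbf 1_{z<0}+(e^z-1)\mathbf 1_{z<0}$. The squared Hermite coefficients of the first term have generating function $\frac14+\frac{\arcsin u}{2\pi}$, whose tail is $\asymp M^{-1/2}$. The second term is Lipschitz, so its tail is $O(1/M)$. Hence $\phi''$ has tail $\asymp M^{-1/2}$, and a constant fraction of it lies in degrees $[M,CM]$. The $k$-th squared coefficient of $\phi''$ is $(k+1)(k+2)\hat\phi_{k+2}^2$, which gives the claim. ∎

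## Appendix B: Proofs for Neural Online Regression (Section 3)

### B.1 Regret on every sequence (Proof of Theorem 3.1)

The next three lemmas concern arbitrary $D\times D$ matrices.

**Lemma B.1 (Telescoping).** *Suppose $P_0=\lambda I\succ0$, the increments satisfy $0\preceq\Delta_i:=P_{i+1}-P_i\preceq P_i$, and all $P_i\preceq\Lambda\lambda I$. Then*
$$\sum_iP_i^{-1/2}\Delta_iP_i^{-1/2}\preceq\tfrac14(4+\log\Lambda)^2I.$$

*Proof.* Rescale so that $\lambda=1$. For $r\ge0$, let $R_i=(P_i+rI)^{-1}$ and $E_i=R_i^{1/2}\Delta_iR_i^{1/2}\preceq I$. Then
$$R_i-R_{i+1}=R_i^{1/2}\big(I-(I+E_i)^{-1}\big)R_i^{1/2}\succeq\tfrac12R_i\Delta_iR_i.$$
Summing over $i$ gives
$$\sum_iR_i\Delta_iR_i\preceq2\Big(\frac1{1+r}-\frac1{\Lambda+r}\Big)I\preceq\frac{2\Lambda}{(1+r)(\Lambda+r)}I.$$
Now use $P_i^{-1/2}=\pi^{-1}\int_0^\infty r^{-1/2}R_i\,dr$. For a unit vector $u$, Minkowski's inequality yields
$$\Big(\sum_i\|\Delta_i^{1/2}P_i^{-1/2}u\|^2\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\sqrt{\frac{\Lambda}{r(1+r)(\Lambda+r)}}\,dr\le\frac{\sqrt2}\pi(2+\log\Lambda+2).$$
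The last step splits the integral at $1$ and $\Lambda$. ∎

**Lemma B.2 (Upper bound).** *Suppose $\|G_t\|_F\le\varrho$, and let $\iota=\log(3DT(1+\varrho))$. For all labels in $[-1,1]$ and all $\|A\|_{\rm op}\le1$, Algorithm 1 satisfies*
$$\sum_t(y_t-\hat y_t)^2-\sum_t(y_t-\langle G_t,A\rangle)^2\le C\iota^2\,\Gamma(G_{1:T}).$$

*Proof.* **Step 1: the inner updates.** Consider an inner update in round $t$. Let $H=H_{P,Q}$ be the current operator and $\omega=\langle G_t,Z\rangle$. Then
$$\omega=\langle Z,HZ\rangle+\langle Z,\Sigma_tZ\rangle\ge\langle Z,HZ\rangle+\omega^2. \tag{1}$$
So $0\le\langle Z,HZ\rangle\le\omega\le1$. Since $H\succeq2/D$, we get $\|Z\|_F^2\le D/2$. The increments of $P$ and $Q$ are therefore at most $P$ and $Q$ in the semidefinite order. Their traces sum to $\langle Z,HZ\rangle/D$.

Let $\mathcal C=D^{-1}\sum\omega\le T$, where the sum runs over all inner updates. The final pair satisfies $\operatorname{tr}P+\operatorname{tr}Q\le2+\mathcal C$. Lemma B.1 with $\Lambda=1+DT$ gives
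$$D^{-1}\sum ZZ^\top\preceq C\iota^2I,\qquad D^{-1}\sum Z^\top Z\preceq C\iota^2I. \tag{2}$$

**Step 2: the regret is at most $2+2\mathcal C$.** Clipping only reduces the loss, so let $\hat y_t$ be the unclipped prediction. Put $U_t=\sum_{\tau\le t}y_\tau G_\tau$ and $q_t=\langle U_t,V_t^{-1}U_t\rangle$, where $V_0$ is the initial $H$. Because $P$ and $Q$ increase, $V_t-V_{t-1}\succeq\Sigma_t-\Sigma_{t-1}$. Also $V_{t-1}^{-1}-V_t^{-1}\succeq V_t^{-1}(V_t-V_{t-1})V_t^{-1}$. Hence
$$q_t\le q_{t-1}-\hat y_t^2+2y_t\hat y_t+\langle G_t,V_t^{-1}G_t\rangle.$$
The last term is at most each $\omega$ of round $t$. Summing over $t$ gives $\sum_t(y_t-\hat y_t)^2\le\sum_ty_t^2-q_T+\mathcal C$. For the final $H$,
$$\sum_ty_t^2-q_T=\min_{A'}\Big\{\sum_t(y_t-\langle G_t,A'\rangle)^2+\langle A',HA'\rangle\Big\}.$$
Take $A'=A$ and use $\langle A,HA\rangle\le2+\mathcal C$.

**Step 3: comparison with the best pair.** Let $(P_*,Q_*)$ attain $\Gamma$, with operator $H_*$ and kernel matrix $\mathbf K_*$. For every inner update of round $t$, (1) gives
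$$\omega_t^*:=\langle G_t,(H_*+\Sigma_t)^{-1}G_t\rangle\ge2\langle G_t,Z\rangle-\langle Z,(H_*+\Sigma_t)Z\rangle\ge\omega-\langle Z,H_*Z\rangle.$$
Sum over the inner updates, divide by $D$, and apply (2):
$$\mathcal C\le\sum_t\omega_t^*+C\iota^2(\operatorname{tr}P_*+\operatorname{tr}Q_*).$$
By the matrix determinant lemma, $\sum_t\omega_t^*\le-\sum_t\log(1-\omega_t^*)=\log\det(I+\mathbf K_*)$. Each eigenvalue $\mu$ of $\mathbf K_*$ is at most $DT\varrho^2$, and $\log(1+\mu)\le\frac\mu{1+\mu}(1+\log(1+\mu))$. Thus $\mathcal C\le C\iota^2\Gamma$. Finally, $\Gamma\ge2$ absorbs the additive constant. ∎

For independent uniform signs $\varepsilon_t$, define the offset complexity
$$\mathrm{Off}(G_{1:T})=\mathbb E\sup_{\|A\|_{\rm op}\le1}\sum_t\big(2\varepsilon_t\langle G_t,A\rangle-\langle G_t,A\rangle^2\big).$$

**Lemma B.3 (Lower bound).** *On the labels $y_t=\varepsilon_t$, every learner has expected regret at least $\mathrm{Off}(G_{1:T})$ against $\{\|A\|_{\rm op}\le1\}$. Moreover, $\Gamma\le4+2r\,\mathrm{Off}$, where $r=\sqrt{2\log(2DT)}$.*

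*Proof.* The first claim follows from $\mathbb E(\varepsilon_t-\hat y_t)^2\ge1$.

Let $(P,Q)$ attain $\Gamma$. Put $Z_t=(H_{P,Q}+\Sigma_T)^{-1}G_t$ and
$$\mathbf M=[\langle G_t,Z_\tau\rangle]=\mathbf K_{P,Q}(I+\mathbf K_{P,Q})^{-1},\qquad\text{so that } 0\preceq\mathbf M\preceq I.$$
The derivative of the objective in a direction $(\dot P,\dot Q)$ is
$$\operatorname{tr}\dot P+\operatorname{tr}\dot Q-\sum_t\langle Z_t,\dot PZ_t+Z_t\dot Q\rangle.$$
It is nonnegative in every feasible direction. Positive semidefinite directions give $\sum_tZ_tZ_t^\top\preceq I$ and $\sum_tZ_t^\top Z_t\preceq I$. The direction $(I/D-P,\ I/D-Q)$ gives
$$\operatorname{tr}P+\operatorname{tr}Q\le2+\sum_t\langle Z_t,H_{P,Q}Z_t\rangle\le2+\operatorname{tr}\mathbf M.$$
Hence $\Gamma\le2+2\operatorname{tr}\mathbf M$.

Let $Y=\sum_t\varepsilon_tZ_t$. Under the two semidefinite bounds above, the matrix Rademacher inequality (Tropp, 2012) states that $\Pr(\|Y\|_{\rm op}>r)\le2De^{-r^2/2}=1/T$. Choose $A=Y/r$ when $\|Y\|_{\rm op}\le r$, and $A=0$ otherwise. In the first case the offset sum equals
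$$\frac2r\varepsilon^\top\mathbf M\varepsilon-\frac1{r^2}\varepsilon^\top\mathbf M^2\varepsilon\ge\frac1r\varepsilon^\top\mathbf M\varepsilon.$$
Since $\varepsilon^\top\mathbf M\varepsilon\le T$, we obtain $\mathrm{Off}\ge(\operatorname{tr}\mathbf M-1)/r$. ∎

*Proof of Theorem 3.1.* By Lemma A.1, $\|G_t\|_*\le C\rho$. Replacing a network by its linearization changes its cumulative loss by at most $CT(1+\rho)\delta_m\le C$. The width condition gives $\iota\lesssim\log m$. Lemmas B.2 and B.3 now give (a) and (b). ∎

The same proof covers $B_\rho^{\rm Frob}$, using the flattened blocks.

### B.2 Regret on the sphere (Proof of Theorem 3.2)

Work on the events of Lemmas A.1 and A.2. By taking the constant in $m\ge CT^C$ large, we can make $\delta_m$ and the kernel error smaller than any fixed power of $1/T$. Let $j_*=\lfloor\log_2T\rfloor$.

**Step 1: frequency bands.** Let $\Pi_j$ be the orthogonal projection of $L^2(\mathbb S^n)$ onto polynomials of degree at most $2^j$, with $\Pi_{-1}=0$. Its range has dimension $N_j\lesssim2^{nj}$. We apply it to each coordinate of a vector-valued function.

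Let $\psi$ be one of the maps $\alpha^{(l)},b^{(l)}$, and suppose its limiting kernel has tail $\lesssim M^{-a}$. Write $\psi(x)-\Pi_j\psi(x)=\int\psi\,d\nu$, where $\nu$ is the point mass at $x$ minus the reproducing kernel of $\Pi_j$ at $x$. The total variation of $\nu$ is at most $1+\sqrt{N_j}$. Also $\iint p_\ell(\langle u,u'\rangle)\,d\nu\,d\nu=\mathbf 1_{\ell>2^j}$. Lemmas A.2 and A.4(i) therefore give
$$\|\psi(x)-\Pi_j\psi(x)\|^2\lesssim2^{-2aj}+2^{nj}m^{-c}\lesssim2^{-2aj}\qquad(0\le j\le j_*).$$

Every block of $G$ has the form $\rho\,b\alpha^\top$; in the last block, $b=\alpha^{(L)}$ and $\alpha=1$. Put $b_j=(\Pi_j-\Pi_{j-1})b$, and define $\alpha_k$ likewise. By Lemma A.3, uniformly in $x$ and for $j,k\le j_*$,
$$\|b_j(x)\|\lesssim2^{-(s-1)j},\qquad\|\alpha_k(x)\|\lesssim2^{-sk}. \tag{3}$$
The remainders beyond level $j_*$ are $O(1/T)$, because $s>2$.

Define $G^{[i]}$ by replacing each block with
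$$\rho\sum_{\substack{0\le j,k\le j_*\\ \min(j,k)\le i}}b_j\alpha_k^\top .$$
Summing (3) over the omitted pairs gives
$$\sup_x\|G(x)-G^{[i]}(x)\|_*\lesssim2^{-(2s-1)i}+1/T. \tag{4}$$

**Step 2: offset complexity.** We claim that for every context sequence and all $0\le i_0\le i\le j_*$,
$$\mathrm{Off}(G^{[i]}_{1:T})\lesssim2^{ni_0}+\sqrt T\,\log T\max_{i_0\le w\le i}2^{(n/2-\sigma)w}. \tag{5}$$

Let $\Pi$ project $\mathbb R^T$ onto the value vectors of polynomials of degree at most $2^{i_0+1}$. Put $\xi=(I-\Pi)\varepsilon$. Split the value vector of a comparator as $g=g'+g''$, where $g'$ collects the pairs with $\max(j,k)\le i_0$. Then $\Pi g'=g'$, so
$$2\langle\varepsilon,g\rangle-\|g\|^2\le\|\Pi\varepsilon\|^2+2\langle\xi,g''\rangle.$$
The first term has expectation $\lesssim2^{ni_0}$.

The second term is at most $2\rho\sum\|Y_{jk}\|_*$, where $Y_{jk}=\sum_t\xi_tb_j(x_t)\alpha_k(x_t)^\top$ and the sum runs over all blocks and the remaining pairs. Let $w=\min(j,k)$ and $w'=\max(j,k)$. The values of $b_j$ span at most $N_j$ dimensions, and those of $\alpha_k$ span at most $N_k$. So $Y_{jk}$ has rank $\lesssim2^{nw}$. Since $\mathbb E\,\xi\xi^\top\preceq I$, (3) gives
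$$\mathbb E\|Y_{jk}\|_*\lesssim2^{nw/2}\big(\mathbb E\|Y_{jk}\|_F^2\big)^{1/2}\lesssim\sqrt T\,2^{(n/2-s)w}\,2^{-(s-1)w'}.$$
Summing over $w'\ge\max(w,i_0)$ leaves a constant times
$$\sqrt T\sum_{w\le i}2^{(n/2-s)w-(s-1)\max(w,i_0)}.$$
Let $\sigma=\sigma_{\rm Spec}$. A summand with $w\le i_0$ is at most $2^{(n/2-\sigma)i_0}$, because $n/2-\sigma=(n/2-s)_+-(s-1)$. A summand with $w>i_0$ is at most $2^{(n/2-\sigma)w}$, because $\sigma\le2s-1$. This proves (5) for the spectral ball.

For the Frobenius ball, $\|Y_{jk}\|_F$ replaces $\|Y_{jk}\|_*$ and the rank factor disappears. The sum is then $\lesssim\sqrt T\,2^{-(s-1)i_0}$, which gives (5) with $\sigma=\sigma_{\rm Frob}$.

**Step 3: upper bound.** Lemmas B.2 and B.3, together with (4), give
$$\mathrm R(T)\lesssim(\log m)^{5/2}\Big(1+\mathrm{Off}(G^{[i]}_{1:T})+T2^{-(2s-1)i}\Big). \tag{6}$$

- If $n\le2\sigma$, take $i=j_*$ and $2^{i_0}\asymp T^{1/(n+2\sigma)}$. The bracket in (6) is $\lesssim T^{n/(n+2\sigma)}\log T$.
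- If $n>2\sigma$, then $\sigma=2s-1$. Take $i_0=0$ and $2^i\asymp T^{1/n}$. The bracket is $\lesssim T^{1-\sigma/n}\log T$.

**Step 4: lower bound.** Take $N\le T$ points from Lemma D.1. Present point $i$ exactly $r_i\in\{\lfloor T/N\rfloor,\lceil T/N\rceil\}$ times, and let $S_i$ be the sum of its random labels. Choose the comparator whose value at point $i$ is $\eta\operatorname{sign}(S_i)$, where $\eta=\min\{\eta_N,\sqrt{N/(2T)}\}$. Since $\mathbb E|S_i|\ge\sqrt{r_i/2}$ and $\eta\sqrt{r_i}\le1$,
$$\mathrm{Off}\ge\sum_i\big(\sqrt2\,\eta\sqrt{r_i}-\eta^2r_i\big)\gtrsim N\min\big\{1,\ N^{-\sigma/n}\sqrt{T/N}\big\}.$$
The choices $N=\lceil T^{n/(n+2\sigma)}\rceil$ and $N=T$ give the two exponents. Lemma B.3 converts this to regret, with a negligible linearization error $O(T\delta_m)$.

Finally, $e$ is strictly decreasing in $\sigma$, and $\sigma_{\rm Spec}=\sigma_{\rm Frob}$ exactly when $n\le2s$. ∎

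## Appendix C: Proofs for Contextual Bandits (Section 4)

**Upper bound.** Let $A^*$ represent the linearization of $\theta^*$, and put $g=\langle G^{[i]}(\cdot),A^*\rangle$. By (4) and Lemma A.1, $\sup_x|g-h|\lesssim T^{-\sigma/(n+2\sigma)}$.

Apply Lemmas B.2 and B.3 to the filtered matrices of the played contexts. Use (5) with $i_0=\lfloor\log_2T/(n+2\sigma)\rfloor$. The maximum in (5) is attained at $i_0$, because $i=i_0$ for the spectral ball and $\sigma>n/2$ for the Frobenius ball. So on every sample path, the square-loss regret against $g$ is $\lesssim(\log m)^4T^{n/(n+2\sigma)}$.

The function $g$ is fixed before play. The expectation of this regret therefore equals $\mathbb E\sum_t[(\hat y_{t,a_t}-h)^2-(g-h)^2]$, with $g$ and $h$ evaluated at $x_{t,a_t}$. Hence
$$\mathbb E\sum_t\big(\hat y_{t,a_t}-h(x_{t,a_t})\big)^2\le\mathcal E:=C(\log m)^4T^{n/(n+2\sigma)}.$$

We now use the inverse gap weighting argument of Foster and Rakhlin (2020). Fix a round with best arm $a^*$, and write $h_a=h(x_{t,a})$. Then
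$$\sum_ap_a(h_a-h_{a^*})=\sum_ap_a(\hat y_a-\hat y_{\hat a})-(\hat y_{a^*}-\hat y_{\hat a})+\sum_a(p_a-\mathbf 1_{a=a^*})(h_a-\hat y_a).$$
The first sum is at most $K/\gamma$. By the AM–GM inequality, the last sum is at most $\frac1{\gamma p_{a^*}}+\frac\gamma4\sum_ap_a(h_a-\hat y_a)^2$. Also $1/p_{a^*}\le K+\gamma(\hat y_{a^*}-\hat y_{\hat a})$. Thus $\mathrm{Reg}_{\rm CB}(T)\le2KT/\gamma+\gamma\mathcal E/4$. Take $\gamma=\sqrt{8KT/\mathcal E}$.

**Lower bound.** Let $N=\lceil T^{n/(n+2\sigma)}\rceil$, and take $N+1$ points $x_0,\dots,x_N$ from Lemma D.1. Let $\eta=c'T^{-\sigma/(n+2\sigma)}$, with $c'$ small enough that $\eta\le\min\{\eta_{N+1},\frac14\}$. For uniform $u\in\{\pm1\}^N$, choose $\theta^*\in B$ whose linearization equals $0$ at $x_0$ and $\eta u_i$ at $x_i$.

Divide the rounds evenly among $i\in[N]$. In a round of type $i$, arm $1$ has context $x_i$ and every other arm has context $x_0$. Losses take the values $\pm1$.

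First suppose the means equal the linearized values. Flipping $u_i$ changes the law of the history by KL divergence at most $C\eta^2\lceil T/N\rceil$, which is at most $\frac12$ for small $c'$. By Pinsker's inequality, in each round the learner chooses a suboptimal arm with probability at least $\frac14$, averaged over $u$.

The true means differ from the linearized values by at most $\delta_m$. This changes the law of the history by at most $T\delta_m\le\frac18$ in total variation, and leaves every gap at least $\eta/2$. The regret averaged over $u$ is therefore at least $\eta T/16$. ∎

## Appendix D: Interpolation within the Two Balls

**Lemma D.1.** *Suppose the conditions of Theorem 3.2 and the event of Lemma A.2 hold, and let $N\le T+1$. There are $N$ points of $\mathbb S^n$ on which the linearized networks of $B$ realize every vector $\xi$ with $\|\xi\|_\infty\le\eta_N:=cN^{-\sigma/n}$.*

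*Proof.* Take the points of Lemma A.4(ii). Let $\mathbf B$ and $\mathbf A$ be the $m\times N$ matrices with columns $b_i=b^{(L)}(x_i)$ and $\alpha_i=\alpha^{(L-1)}(x_i)$. Their Gram matrices are within $Nm^{-c}$ of the limiting ones in operator norm. By Lemmas A.3 and A.4(ii),
$$\mathbf B^\top\mathbf B\succeq cN^{-2(s-1)/n}I,\qquad\mathbf A^\top\mathbf A\succeq cN^{-2s/n}I. \tag{7}$$
Define the dual bases $\mathbf B^\sharp=\mathbf B(\mathbf B^\top\mathbf B)^{-1}$ and $\mathbf A^\sharp=\mathbf A(\mathbf A^\top\mathbf A)^{-1}$. Their operator norms are $\lesssim N^{(s-1)/n}$ and $\lesssim N^{s/n}$, respectively.

Change only $W^{(L)}$, by one of the matrices
$$\Delta_1=\mathbf B^\sharp\operatorname{diag}(\xi)\,\mathbf A^{\sharp\top},\qquad\Delta_2=\mathbf B^\sharp\operatorname{diag}\big(\xi_i/\|\alpha_i\|^2\big)\,\mathbf A^\top.$$
Both satisfy $b_i^\top\Delta\,\alpha_i=\xi_i$ for every $i$. Since $\|\alpha_i\|\asymp1$,
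$$\|\Delta_1\|_{\rm op}\lesssim N^{(2s-1)/n}\|\xi\|_\infty,\qquad\|\Delta_2\|_{\rm op}\le\|\Delta_2\|_F\lesssim N^{(s-1)/n+1/2}\|\xi\|_\infty.$$
For the Frobenius ball, use $\Delta_2$. For the spectral ball, use whichever matrix has the smaller bound. ∎
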